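\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MAXUSW}{\texttt{MAX-USW}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{Exact Weighted Fairness for Mixed Manna\\ with Layered Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viswanathan and Zick showed how to optimize general weighted justice criteria when all items are chores with binary supermodular costs. We extend their theorem to instances with both goods and chores. Our algorithm exactly maximizes any sum of agent-specific nondecreasing concave functions of the utilities, for a class of valuations we call layered. This class contains the order-neutral submodular valuations with marginals in $\{-1,0,c\}$ and the submodular valuations with marginals in $\{1,c\}$. The algorithm runs in polynomial time for every fixed positive integer $c$. For order-neutral submodular valuations given by value oracles, the result is tight: up to scaling, any other finite set of integer marginals with both signs requires exponentially many queries. We also show that weighted Nash welfare requires $2^{\Omega(c)}$ queries on instances of size polynomial in $c$. Weighted leximin, in contrast, is tractable for order-neutral $\{-1,0,c\}$ valuations even when $c$ is part of the input.
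\end{abstract}

\section{Introduction}

Suppose that a hospital ward must divide its shifts among its nurses. A nurse may want some shifts, not mind others, and find the rest a burden. Even a desirable shift becomes a burden once her schedule is full. Every shift has to be covered, and the nurses have different entitlements because their contracts differ. The ward would like to name a weighted notion of fairness and obtain a schedule that is optimal for it.

If no shift is actually wanted, this is the problem of allocating chores with binary supermodular costs, studied by \citet{barman}. \citet{vzchores} solve it for every justice criterion that respects Pareto dominance and admits a gain function. Their theorem is the counterpart for chores of General Yankee Swap \citep{vzgoods}. Later work has reached richer valuations, but with narrower objectives. \citet{cvzmixed} compute unweighted leximin allocations for order-neutral submodular valuations with marginals in $\{-1,0,c\}$. \citet{cvzbivalued} optimize unweighted leximin, Nash welfare and $p$-mean welfare for submodular valuations with marginals in $\{1,c\}$. \citet{fvz} and \citet{vu} study the complexity of unweighted egalitarian welfare for other small sets of values. With entitlements, \citet{teh} computes weighted maximin share allocations of additive mixed manna when each agent's nonzero values have equal magnitude.

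Here we obtain general weighted criteria and richer valuations together. We work with \emph{layered} valuations, which include the three submodular classes above and allow different agents to come from different classes. Our results are as follows.
\begin{itemize}
\item If marginal values are at most $c$, any criterion of the form $\sum_i f_i(u_i)$, with each $f_i$ nondecreasing and concave, can be maximized in polynomial time for fixed $c$ (Theorem~\ref{thm:main}). If each agent $i$ has a single high value $c_i$ and the number of distinct pairs $(f_i,c_i)$ is bounded, the time is polynomial in $c$ as well. The main theorem of \citet{vzchores} is recovered at $c=0$ (Proposition~\ref{prop:ordinal}).
\item For order-neutral submodular valuations with marginals in $\{-1,0,c\}$, weighted leximin allocations can be computed in polynomial time with no bound on $c$ or on the weights (Theorem~\ref{thm:leximin}).
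\item In the value oracle model, Theorem~\ref{thm:main} covers every tractable finite set of integer marginals with both signs for order-neutral submodular valuations (Theorem~\ref{thm:dichotomy}). Its exponential dependence on $c$ is unavoidable, already for weighted Nash welfare (Theorem~\ref{thm:nashlower}). Thus weights make the problem of \citet{cvzbivalued} provably harder.
\end{itemize}

Our algorithm runs the greedy rule of \citet{vzchores} to produce a list of utility thresholds. For each threshold, the problem becomes matroid optimization with one linear side constraint. We handle that constraint by guessing counts and using matroid intersection, a device from budgeted optimization \citep{hassinlevin,dss}.

\section{Preliminaries}

Let $[k]=\{1,\dots,k\}$, and let $e_i$ be the $i$-th unit vector. There is a set $N=[n]$ of agents and a set $O$ of $m\ge1$ items. Agent $i$ has a valuation $v_i:2^O\to\Z$ with $v_i(\emptyset)=0$ and a rational weight $w_i>0$. An \emph{allocation} $X=(X_1,\dots,X_n)$ consists of disjoint bundles, and it is \emph{complete} if they cover $O$. Its utility vector is $u^X=(v_i(X_i))_{i\in N}$.

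Fix an integer $c\ge0$. A valuation $v_i$ is \emph{layered, with rewards at most $c$}, if
\[
v_i(S)=h_i(r_i(S))+\sigma_i\bigl(|S|-\rho_i(S)\bigr),
\]
where
\begin{enumerate}
\item[(a)] $\sigma_i\in\{-1,1\}$, the functions $r_i$ and $\rho_i$ are matroid rank functions on $O$, and $\rho_i-r_i$ is nondecreasing under inclusion;
\item[(b)] $h_i(0)=0$, and the \emph{rewards} $\eta_{ij}=h_i(j)-h_i(j-1)$ are integers with $c\ge\eta_{i1}\ge\dots\ge\eta_{im}\ge0$;
\item[(c)] if $\sigma_i=1$, then $\rho_i=r_i$ and $\eta_{im}\ge1$.
\end{enumerate}
By (a), an item that raises $r_i$ also raises $\rho_i$, and it earns the next reward. An item that raises only $\rho_i$ is worth $0$. Any other item is worth $\sigma_i$. In particular, every marginal value is at least $\sigma_i$, and all utilities lie in $\{-m,\dots,cm\}$. Rewards are \emph{linear} if $h_i(j)=c_ij$ for some $c_i$.

We assume that $\sigma_i$ and $h_i$ are given, along with oracles for $r_i$ and $\rho_i$. Value queries suffice to simulate these oracles. Add the items of $S$ one at a time. The number of marginals above $\max\{0,\sigma_i\}$ is $r_i(S)$, up to a truncation of the matroid that does not affect $v_i$. If $\sigma_i=-1$, the number of nonnegative marginals is $\rho_i(S)$.

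\subsection{Justice Criteria}

A \emph{justice criterion} $\Psi$ is a total preorder $\succeq_\Psi$ on utility vectors. A complete allocation $X$ is \emph{$\Psi$-maximal} if $u^X\succeq_\Psi u^Y$ for every complete allocation $Y$. We use the following examples.

\medskip\noindent\textbf{Utilitarian Social Welfare:} Maximize $\sum_iu_i$. We call the maximizers \MAXUSW.

\medskip\noindent\textbf{Weighted Leximin:} Sort the numbers $u_i/w_i$ in increasing order, and maximize the sorted vector lexicographically.

\medskip\noindent\textbf{Weighted $p$-mean Malfare:} For $p\ge1$ and an integer baseline workload $D\ge0$, minimize $\sum_iw_i\max\{0,D-u_i\}^p$. For chores and $D=0$, this is the usual definition.

\medskip\noindent\textbf{Weighted Nash Welfare:} Maximize the number of agents with positive utility, and then the product of $u_i^{w_i}$ over those agents. We use this criterion only when all valuations are nonnegative or some complete allocation gives everyone positive utility.

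\subsection{Understanding Layered Valuations}\label{sec:understanding}

Call a submodular valuation \emph{$A$-submodular} if all its marginals lie in $A$. It is \emph{order-neutral} if the multiset of marginals obtained by building a bundle one item at a time does not depend on the order \citep{cvzmixed}. The following valuations are layered with linear rewards.
\begin{itemize}
\item The negative of a binary supermodular cost. Take $\sigma_i=-1$, $r_i=0$, $\rho_i(S)=|S|+v_i(S)$ and $c=0$.
\item An order-neutral $\{-1,0,c\}$-submodular valuation, for $c\ge1$. Take $\sigma_i=-1$, let $r_i$ count the positive marginals, and let $\rho_i$ count the nonnegative ones. Both are matroid rank functions \citep[Lemma 3.1]{cvzmixed}. Their difference counts the zero marginals, so it is nondecreasing. For $c\ge2$, order-neutrality is automatic \citep[Proposition 4.8]{fvz}.
\item A $\{1,c\}$-submodular valuation, for $c\ge1$. Take $\sigma_i=1$ and let $r_i$ count the marginals equal to $c$ \citep[Lemma 3.3]{cvzbivalued}.
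\end{itemize}

We now describe the achievable utility vectors. A \emph{$\rho$-packing} is an allocation $Y$ with $\rho_i(Y_i)=|Y_i|$ for all $i$, and its size is $\sum_i|Y_i|$. We define $r$-packings in the same way. The first lemma is a special case of a theorem of \citet{kundulawler}.

\begin{lemma}\label{lem:move}
Let $\rho_1,\dots,\rho_n$ be any matroid rank functions, and let $S$ and $Y$ be $\rho$-packings. In polynomial time we can find a $\rho$-packing $Y'$, at least as large as $Y$, with $\rho_i(Y'_i\cup S_i)=|Y'_i|$ for all $i$.
\end{lemma}
\begin{proof}
While there are $i$ and $o\in S_i\setminus Y_i$ with $Y_i\cup\{o\}$ independent for $\rho_i$, give $o$ to $i$, taking it from its current holder if it has one. This keeps $Y$ a packing and does not reduce its size. Since the sets $S_i$ are disjoint, each move increases $\sum_i|S_i\cap Y_i|$. The process therefore stops within $m$ moves, and then each $Y_i$ spans $S_i$.
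\end{proof}

Let $P$ be the set of vectors $(|S_i|)_{i\in N}$ of $r$-packings $S$. The matroid partition algorithm, applied to truncations of the $r_i$, tests membership in $P$ and finds a corresponding packing in polynomial time \citep[Chapter 42]{schrijver}. We call the pairs $(i,j)\in N\times[m]$ \emph{slots}. For a set $J$ of slots, let $J_i=\{j:(i,j)\in J\}$.

\begin{lemma}\label{lem:matroid}
The sets $J$ with $(|J_i|)_{i\in N}\in P$ are the independent sets of a matroid $\cM$.
\end{lemma}
\begin{proof}
This is standard, and we include the argument for completeness. The family contains $\emptyset$ and is closed under subsets. Let $J,J'$ be members with $|J|<|J'|$, with count vectors $a,a'$ and corresponding packings $S,Y$. Truncate each $r_i$ at $\max\{a_i,a'_i\}$ and apply Lemma~\ref{lem:move}. The resulting packing has $|Y'_i|\ge a_i$ for all $i$, and the inequality is strict for some $i$. For this $i$ we have $a+e_i\in P$, and $a'_i>a_i$ because of the truncation. Any slot of $i$ in $J'\setminus J$ can thus be added to $J$.
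\end{proof}

If some agent has $\sigma_i=1$, put $\sigma=1$; otherwise put $\sigma=-1$. Let $N^*=\{i:\sigma_i=\sigma\}$. These are the agents who will receive leftover items. Let $m-K$ be the largest size of a $\rho$-packing, which matroid partition also computes. Define
\[
B(s)=\begin{cases}K&\text{if }\sigma=-1,\\ m-s&\text{if }\sigma=1.\end{cases}
\]
A \emph{plan} is a pair $(a,b)\in P\times\Z^n_{\ge0}$ with $b_i=0$ outside $N^*$ and $\sum_ib_i=B(\sum_ia_i)$. Its \emph{value} is the vector $(h_i(a_i)+\sigma b_i)_{i\in N}$, whose entries lie in $\{-m,\dots,cm\}$. Plans play the role of the decompositions in \citet{vzchores} and \citet{cvzmixed}.

\begin{lemma}\label{lem:plan}
\textup{(a)} The utility vector of every complete allocation is coordinatewise at most the value of some plan. \textup{(b)} Given a plan, we can find in polynomial time a complete allocation whose utility vector is coordinatewise at least its value.
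\end{lemma}
\begin{proof}
(a) Given $X$, put $a_i=r_i(X_i)$, so that $a\in P$. Put $b_i=|X_i|-\rho_i(X_i)$ for $i\in N^*$, and $b_i=0$ otherwise. Then $v_i(X_i)\le h_i(a_i)+\sigma b_i$ for all $i$. If $\sigma=-1$, then $\sum_ib_i\ge K$, and we lower entries of $b$ until equality holds. If $\sigma=1$, then $\sum_ib_i\le m-\sum_ia_i$, and we raise an entry in $N^*$ until equality holds. Neither change lowers any $h_i(a_i)+\sigma b_i$.

(b) Find an $r$-packing $S$ with $|S_i|=a_i$. Since $\rho_i\ge r_i$, it is also a $\rho$-packing, and $v_i(S_i)=h_i(a_i)$. If $\sigma=1$, give each agent $i$ another $b_i$ of the remaining items. Each is worth at least $1$ to its recipient.

If $\sigma=-1$, apply Lemma~\ref{lem:move} to $S$ and a largest $\rho$-packing. This gives a $\rho$-packing $Y$ of size $m-K$ with $\rho_i(Y_i\cup S_i)=\rho_i(Y_i)$. As $\rho_i-r_i$ is nondecreasing,
\[
r_i(Y_i)\ge r_i(Y_i\cup S_i)\ge a_i.
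\]
Hence $v_i(Y_i)\ge h_i(a_i)$. Now give each agent $i$ exactly $b_i$ of the $K$ remaining items. Each is worth at least $-1$.
\end{proof}

\section{Threshold Search for Mixed Manna}

By Lemma~\ref{lem:plan}, it is enough to find a best plan. The criterion is supplied through nondecreasing concave \emph{scores} $f_i:\{-m,\dots,cm\}\to\mathbb{Q}$, given as tables. Write
\[
F(u)=\sum_{i\in N}f_i(u_i),\qquad \delta_i(x)=f_i(x)-f_i(x-1).
\]
Each $\delta_i$ is nonnegative and nonincreasing. The score of a plan is $F$ evaluated at its value.

For unweighted leximin, \citet{cvzmixed} settle the goods first and add the chores afterwards. This fails for general scores. Take two additive agents and one good worth $2$ to both. Let $(\delta_1(1),\delta_1(2))=(5,1)$ and $(\delta_2(1),\delta_2(2))=(4,4)$, and let $\delta_1(0)=\delta_2(0)=10$. With no chores, agent $2$ should get the good. With one chore worth $-1$ to both, agent $1$ should get both items. We therefore choose goods and chores together.

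\paragraph{Thresholds.} Start from $t=(cm,\dots,cm)$. Among the agents with $t_i>-m$, choose one with the smallest $\delta_i(t_i)$ and decrease $t_i$ by one. Break ties in favor of larger $t_i$, and then by index. Repeat until $t=(-m,\dots,-m)$. The $n(c+1)m+1$ vectors visited are the \emph{thresholds}.

For a threshold $t$ and $j\in\{0,\dots,m\}$, define
\[
b^t_i(j)=\begin{cases}\max\{0,\sigma(t_i-h_i(j))\}&\text{if }i\in N^*,\\0&\text{otherwise,}\end{cases}
\qquad u^t_i(j)=h_i(j)+\sigma b^t_i(j).
\]
For $i\in N^*$, this means that $u^t_i(j)$ equals $\min\{t_i,h_i(j)\}$ if $\sigma=-1$ and $\max\{t_i,h_i(j)\}$ if $\sigma=1$. An agent with $j$ rewards thus takes the number of leftover items that brings her closest to $t_i$. For every agent, $u^t_i$ is nondecreasing and $b^t_i$ is monotone.

\paragraph{Types and profits.} Given $t$, the slot $(i,j)$ has \emph{type} and \emph{profit}
\[
\beta_{ij}=b^t_i(j)-b^t_i(j-1),\qquad \pi_{ij}=f_i(u^t_i(j))-f_i(u^t_i(j-1)).
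\]
A \emph{count vector} $\nu$ assigns a number $\nu_\beta\in\{0,\dots,m\}$ to every type $\beta$ that occurs. It is \emph{balanced} if
\[
\sum_{i\in N}b^t_i(0)+\sum_\beta\beta\,\nu_\beta=B\Bigl(\sum_\beta\nu_\beta\Bigr).
\]
With a set $J$ of slots we associate
\[
a_i(J)=|J_i|,\qquad b_i(J)=b^t_i(0)+\sum_{j\in J_i}\beta_{ij},\qquad
\Pi^t(J)=\sum_{i\in N}\Bigl(f_i(u^t_i(0))+\sum_{j\in J_i}\pi_{ij}\Bigr).
\]
Algorithm~\ref{alg} tries every threshold and every balanced count vector.

\begin{algorithm}[ht]
\caption{Threshold Search}\label{alg}
\DontPrintSemicolon
\ForEach{threshold $t$ and balanced count vector $\nu$}{
  Among the independent sets of $\cM$ with exactly $\nu_\beta$ slots of each type $\beta$, find a set $J$ maximizing $\Pi^t(J)$\;
  If such a set exists, record $(a(J),b(J))$\;
}
Choose a recorded plan with the highest score\;
\Return the complete allocation obtained from it by Lemma~\ref{lem:plan}(b)\;
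\end{algorithm}

\subsection{Conditions on the Justice Criterion}

The framework of \citet{vzchores} rests on the first two conditions below, which we restate for vectors of either sign. Our algorithm uses the third.
\begin{description}
\item[(C1)] If $x\ge y$ and $x\ne y$, then $x\succ_\Psi y$.
\item[(C2)] There are nondecreasing \emph{gain functions} $\phi_i$, with values in a common totally ordered set, such that $x-e_i\succeq_\Psi x-e_j$ if and only if $\phi_i(x_i)\ge\phi_j(x_j)$.
\item[(C3)] There are nondecreasing concave scores $f_i$ such that $x\succeq_\Psi y$ if and only if $F(x)\ge F(y)$.
\end{description}
Nothing is lost by using scores in the original setting, since there gain functions can be converted into scores (Proposition~\ref{prop:ordinal}). Once rewards of size $2$ are allowed, (C1) and (C2) alone are insufficient (Proposition~\ref{prop:c2}).

\subsection{Analysis}

We first show that a best plan can be read off from some threshold.

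\begin{lemma}\label{lem:threshold}
There are a threshold $t$ and a vector $a\in P$ such that $\bigl(a,(b^t_i(a_i))_{i\in N}\bigr)$ is a plan of maximum score.
\end{lemma}
\begin{proof}
Let $(a,b)$ be a plan of maximum score, with value $u$. Along the list of thresholds, $\sum_ib^t_i(a_i)$ changes by at most one in each step. If $\sigma=-1$, it is $0$ at the first threshold and at least $m\ge K$ at the last. If $\sigma=1$, it is $0$ at the last threshold. At the first it is at least $c(m-a_i)\ge m-\sum_ja_j$ for any $i\in N^*$, since $c\ge1$ in this case. So some threshold $t$ satisfies $\sum_ib^t_i(a_i)=\sum_ib_i$. It defines a plan, whose value $u'=(u^t_i(a_i))_{i\in N}$ has the same sum as $u$.

By concavity, the losses $\delta_i(t_i)$ chosen while generating the thresholds form a nondecreasing sequence. Hence there is a number $\lambda$ such that, for every $i$, we have $\delta_i(x)\le\lambda$ for $x>t_i$ and $\delta_i(x)\ge\lambda$ for $x\le t_i$. The function $f_i(x)-\lambda x$ is therefore nondecreasing up to $t_i$ and nonincreasing afterwards.

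For $i\in N^*$, the number $u'_i$ is the point of $\{x:\sigma(x-h_i(a_i))\ge0\}$ nearest to $t_i$, and $u_i$ lies in this set. For $i\notin N^*$ we have $u'_i=u_i$. In both cases
\[
f_i(u'_i)-\lambda u'_i\ge f_i(u_i)-\lambda u_i.
\]
Summing over $i$ gives $F(u')\ge F(u)$.
\end{proof}

To meet the prescribed counts, the algorithm may select a later slot of an agent while skipping an earlier one. Such a selection does not describe the agent's actual rewards. The next lemma shows that its profit can nevertheless be attained.

\begin{lemma}\label{lem:skip}
Fix a threshold $t$. If $J$ is independent in $\cM$ and its count vector is balanced, then $(a(J),b(J))$ is a plan with score at least $\Pi^t(J)$.
\end{lemma}
\begin{proof}
Independence gives $a(J)\in P$. Since $b^t_i$ is monotone, $b_i(J)$ lies between $b^t_i(0)$ and $b^t_i(m)$. It is thus nonnegative, and it is zero outside $N^*$. Balance says that $\sum_ib_i(J)=B(|J|)$. So the pair is a plan.

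Fix an agent $i$. Put $\kappa_j=u^t_i(j)-u^t_i(j-1)=\eta_{ij}+\sigma\beta_{ij}\ge0$ and $\kappa=\sum_{j\in J_i}\kappa_j$. Rewards are nonincreasing, so $h_i(|J_i|)\ge\sum_{j\in J_i}\eta_{ij}$. Also $u^t_i(0)=\sigma b^t_i(0)$. Therefore
\begin{equation}\label{eq:utility}
h_i(a_i(J))+\sigma b_i(J)\ge u^t_i(0)+\kappa.
\end{equation}
The profit $\pi_{ij}$ is the sum of $\delta_i(x)$ over the integers $x\in(u^t_i(j-1),u^t_i(j)]$, and these intervals are disjoint. Thus $\sum_{j\in J_i}\pi_{ij}$ is a sum of $\delta_i(x)$ over $\kappa$ distinct integers $x>u^t_i(0)$. As $\delta_i$ is nonincreasing, the first $\kappa$ such integers give the largest sum. Hence
\begin{equation}\label{eq:profit}
f_i(u^t_i(0))+\sum_{j\in J_i}\pi_{ij}\le f_i(u^t_i(0)+\kappa).
\end{equation}
Combine \eqref{eq:utility} and \eqref{eq:profit} using the monotonicity of $f_i$, and sum over $i$.
\end{proof}

These two lemmas give our main result.

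\begin{theorem}\label{thm:main}
Suppose that all agents have layered valuations with rewards at most $c$, and that $\Psi$ satisfies \textup{(C3)} with given rational scores of bit length at most $L$. Then Algorithm~\ref{alg} deterministically computes a $\Psi$-maximal complete allocation in time
\[
(m+1)^{\tau}\cdot\mathrm{poly}(n,m,c,L),\qquad\text{where }\tau\le c+1.
\]
If rewards are linear and there are only $k$ distinct pairs $(f_i,c_i)$, then also $\tau\le3k+1$.
\end{theorem}
\begin{proof}
Take $t$ and $a$ from Lemma~\ref{lem:threshold}, and let $J^*=\{(i,j):j\le a_i\}$. This set is independent. By telescoping, $b_i(J^*)=b^t_i(a_i)$, so its count vector $\nu$ is balanced. By telescoping again, $\Pi^t(J^*)$ is the maximum score of a plan. In the iteration for $(t,\nu)$, the algorithm finds a set $J$ with $\Pi^t(J)\ge\Pi^t(J^*)$. By Lemma~\ref{lem:skip}, every recorded pair is a plan, and this one has maximum score. Since $F$ is nondecreasing, Lemma~\ref{lem:plan} shows that the output maximizes $F$ over complete allocations.

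Each iteration asks for a maximum-profit common independent set of size $\sum_\beta\nu_\beta$ in two matroids: $\cM$, and the partition matroid with capacity $\nu_\beta$ for type $\beta$. Weighted matroid intersection finds such a set, or shows that none exists, in polynomial time \citep[Chapter 41]{schrijver}. Let $\tau$ be the largest number of types at any threshold. There are at most $(m+1)^\tau$ iterations per threshold. Every type satisfies $-\sigma\beta\in\{0,\dots,c\}$, so $\tau\le c+1$.

For the last claim, suppose that $f_i=f_j$ and $t_i>t_j>-m$. Then $\delta_i(t_i)\le\delta_j(t_j)$, so by our tie-breaking rule $t_j$ is not the next entry to be decreased. At any threshold, the entries of agents with equal scores therefore differ by at most one. With linear rewards, $|\beta_{ij}|$ is $0$, or $c_i$, or one further value determined by $(c_i,t_i)$. Each pair $(f_i,c_i)$ thus contributes at most three nonzero types.
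\end{proof}

The theorem also applies when each valuation is multiplied by its own positive factor $d_i$: use the scores $x\mapsto f_i(d_ix)$.

We next recover the theorem of \citet{vzchores} and extend it, under its original conditions, to goods of unit value. Recall that a set $Q\subseteq\Z^n$ is \emph{M-convex} if, whenever $x,y\in Q$ and $x_i>y_i$, there is a $j$ with $x_j<y_j$ such that $x-e_i+e_j$ and $y+e_i-e_j$ lie in $Q$. The maximal vectors of $P$ form an M-convex set, by symmetric basis exchange in $\cM$. Minkowski sums of M-convex sets are M-convex \citep[Chapter 4]{murota}.

\begin{prop}\label{prop:ordinal}
Suppose that agents have binary supermodular costs or, more generally, order-neutral $\{-1,0,1\}$-submodular valuations. Let $\Psi$ satisfy \textup{(C1)} and \textup{(C2)}, with gain values that can be compared efficiently. Then Algorithm~\ref{alg}, run with suitable scores, computes a $\Psi$-maximal \MAXUSW{} allocation in polynomial time.
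\end{prop}
\begin{proof}
Take $c=0$ for binary supermodular costs and $c=1$ otherwise. List the distinct values $\phi_i(x)$, for $i\in N$ and $-m<x\le cm$, in decreasing order. Let $\delta_i(x)$ be the position of $\phi_i(x)$ in this list. This defines strictly increasing concave scores.

Let $Q$ be the set of values $a-b$ of plans in which $a$ is maximal in $P$. It is a Minkowski sum of two M-convex sets, so it is M-convex, and all its vectors have the same sum. By Lemma~\ref{lem:plan}, every complete allocation is weakly dominated by a vector of $Q$, and every vector of $Q$ is weakly dominated by a complete allocation. Since $F$ is strictly increasing, the utility vector $x$ of the output lies in $Q$ and maximizes $F$ there. In particular, the output is \MAXUSW.

The rest is the exchange argument of \citet{vzchores}. Let $y$ be a $\Psi$-maximal vector of $Q$ closest to $x$ in $\ell_1$ distance. If $y\ne x$, choose $i$ and $j$ as in the definition of M-convexity. Optimality of $x$ gives $\delta_i(x_i)\ge\delta_j(x_j+1)$, and so
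\[
\phi_i(y_i+1)\le\phi_i(x_i)\le\phi_j(x_j+1)\le\phi_j(y_j).
\]
Applying (C2) at $y+e_i$ gives $y+e_i-e_j\succeq_\Psi y$. This vector is closer to $x$, a contradiction. Hence $x=y$, and (C1) completes the proof.
\end{proof}

\section{Applying Threshold Search}

We now supply scores for the weighted criteria defined earlier.

\begin{theorem}\label{thm:apply}
Suppose that agents have layered valuations with rewards at most $c$. Suppose also that either $c$ is bounded by a constant, or rewards are linear and the number of distinct pairs $(w_i,c_i)$ is bounded by a constant. Then the following can be optimized exactly, in time polynomial in $c$ and the input size:
\textup{(a)} weighted leximin;
\textup{(b)} weighted $p$-mean malfare, for any fixed integer $p\ge1$;
\textup{(c)} weighted Nash welfare, for integer weights given in unary.
\end{theorem}
\begin{proof}
In each case we give scores of polynomial bit length, equal for agents of equal weight, and apply Theorem~\ref{thm:main}.

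(a) List the distinct numbers $x/w_i$, for $i\in N$ and $-m\le x\le cm$, in decreasing order. If $x/w_i$ has position $s$, put $f_i(x)=-(n+1)^s$. Since $|f_i(x-1)|\ge2|f_i(x)|$, this function is increasing and concave. The digits of $-F(u)$ in base $n+1$ count the agents at each weighted utility, with lower utilities more significant. So $F$ represents weighted leximin.

(b) Put $f_i(x)=-w_i\max\{0,D-x\}^p$.

(c) Let $\Lambda=(cm+2)^{\sum_iw_i}$, which exceeds every Nash product. Put $f_i(x)=w_i\ln x$ for $x\ge1$ and $f_i(x)=\Lambda(x-1)$ for $x\le0$. These scores are increasing and concave. An agent without positive utility costs at least $\Lambda\ge1+\ln\Lambda$, and exactly $\Lambda$ if her utility is zero. In both settings where we use Nash welfare, the maximizers of $F$ are therefore the desired allocations. Logarithms of distinct products differ by at least $1/\Lambda$, and the second differences of $\ln x$ on our range are at most $-1/\Lambda^2$. Replacing each $f_i(x)$ with $x\ge2$ by a rational within $1/(8n\Lambda^2)$ thus preserves monotonicity and concavity, and creates no new maximizer.
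\end{proof}

For weighted leximin, we can drop both restrictions on the whole domain of \citet{cvzmixed}.

\begin{theorem}\label{thm:leximin}
Suppose that agents have order-neutral $\{-1,0,c\}$-submodular valuations, where the positive integer $c$ and the weights are given in binary. A weighted leximin allocation that is also \MAXUSW{} can be computed in polynomial time.
\end{theorem}
\begin{proof}
Give the slot $(i,j)$ the key $((j-1)/w_i,\,w_i)$. Build a basis of $\cM$ greedily, in increasing lexicographic order of keys. It contains an initial segment of each agent's slots. Let $a^*$ be its vector of slot counts by agent. We claim that some weighted leximin plan has $a=a^*$.

Raising $a$ never hurts, so take a weighted leximin plan $(a,b)$ with $a$ maximal in $P$ and, subject to this, closest to $a^*$. Let $u$ be its value, and suppose that $a\ne a^*$. By M-convexity there are $i,j$ with $a_i<a^*_i$ and $a_j>a^*_j$ such that $a+e_i-e_j$ and $a^*-e_i+e_j$ are maximal in $P$. By the greedy choice, the key of $(i,a^*_i)$ is at most the key of $(j,a^*_j+1)$. Keys increase along each agent's slots, so
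\begin{equation}\label{eq:key}
(a_i/w_i,\,w_i)\le_{\mathrm{lex}}((a_j-1)/w_j,\,w_j).
\end{equation}
Replace $a$ by $a+e_i-e_j$, and move $\min\{b_j,c\}$ units of $b$ from $j$ to $i$. The new value is $u'=u+d(e_i-e_j)$, where $d=c-\min\{b_j,c\}$. If $d=0$, the value is unchanged. If $d>0$, then $u'_j=c(a_j-1)$, and \eqref{eq:key} gives
\[
u_i/w_i\le ca_i/w_i\le u'_j/w_j.
\]
If $u_i/w_i<u'_j/w_j$, both new weighted utilities exceed $u_i/w_i$, so $u'$ is strictly better than $u$. Otherwise equality holds throughout, and \eqref{eq:key} gives $w_i\le w_j$. Then $u'_j/w_j=u_i/w_i$ and $u'_i/w_i\ge u_j/w_j$. In every case the new plan is at least as good and is closer to $a^*$. This contradiction proves the claim.

To choose $b$, start from $u=ca^*$ and subtract $K$ units one at a time, always from an agent with the lexicographically largest gain
\begin{equation}\label{eq:gain}
\phi_i(u_i)=\bigl((u_i-1)/w_i,\;w_i\bigr).
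\end{equation}
Each step is a best single step. Indeed, if $(u_i-1)/w_i>(u_j-1)/w_j$, charging $i$ leaves both agents above $(u_j-1)/w_j$. If the two numbers are equal, charging the agent of larger weight leaves the uncharged agent at least as high as the other choice would. In terms of the concave scores of Theorem~\ref{thm:apply}(a), which we need not compute, the procedure therefore incurs the $K$ smallest available losses. So the resulting $b$ is optimal for $a^*$.

Lemma~\ref{lem:plan} turns this plan into a weighted leximin allocation. It is \MAXUSW{} because no plan has total value above $c\sum_ia^*_i-K$.
\end{proof}

The shift by one in \eqref{eq:gain} is needed even for chores alone. The gain function $(u_i/w_i,w_i)$ proposed for weighted leximin by \citet{vzchores} splits two unit chores evenly between agents of weights $1$ and $3$, although giving both to the second agent is better. This does not affect their general theorem.

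\section{Limits of the Framework}

We show that three assumptions in Theorem~\ref{thm:main} cannot be dropped: the restriction on marginals, the bound on $\tau$, and the use of scores.

The first two bounds use the hidden-basis construction known from matroid parity \citep{jensenkorte}. Let $\cH$ be a family of $R$-element subsets of a set $G$, no two of which share $R-1$ elements. For each $H\in\cH$, the function
\[
r_H(S)=\begin{cases}R-1&\text{if }S\in\cH\setminus\{H\},\\ \min\{|S|,R\}&\text{otherwise}\end{cases}
\]
is the rank function of a sparse paving matroid on $G$. A query at $S$ reveals at most whether $S=H$. Finding $H$ therefore takes $\Omega(|\cH|)$ queries, even for a randomized algorithm that succeeds with probability $2/3$.

Hardness results for mixed sets of marginals were given by \citet{cvzmixed}, \citet{fvz} and \citet{vu}, the last including a query bound for $\{-2,0,c\}$ with $c$ odd. With agent-specific scores, one construction handles all the cases we need.

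\begin{theorem}\label{thm:dichotomy}
Fix a finite set $A$ of integers containing a negative and a positive number. Consider order-neutral $A$-submodular valuations given by value oracles, and criteria given by rational nondecreasing concave scores. If $A\subseteq\{-d,0,cd\}$ for some positive integers $c$ and $d$, an optimal complete allocation can be computed in polynomial time. Otherwise $2^{\Omega(m)}$ queries are necessary.
\end{theorem}
\begin{proof}
The first part follows from Section~\ref{sec:understanding} and Theorem~\ref{thm:main} after scaling. For the second, let $p=\min A<0$ and $p'=\max A>0$. We choose $q,g\in A\setminus\{0\}$ with $q>p$ and $g\nmid q$.

\textbf{Case 1:} $p\nmid p'$. Take $q=p'$ and $g=p$.

\textbf{Case 2:} $p\mid p'$. Then $A$ has an element $q\notin\{p,0,p'\}$, and $|q|<p'$. Take $g=p'$.

Put $s=|g|/\gcd(g,q)\ge2$ and $z=sq/g\in\Z$. For even $n$, create agents $0,1,\dots,n$, disjoint blocks $O_1,\dots,O_n$ of $s$ items each, and $n|z|-nz/2$ further items called \emph{fillers}. Let $G=\bigcup_iO_i$, and let $\cH$ consist of the unions of $n/2$ blocks. Each agent $i\in[n]$ is additive. She values the items of $O_i$ at $q$, the rest of $G$ at $p$, and fillers at $g$. For a hidden $H\in\cH$, let
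\[
v_0(S)=p|S|+(q-p)\,r_H(S\cap G).
\]
All these valuations are order-neutral and $A$-submodular. Set the targets $T_0=qsn/2$ and $T_i=g|z|$ for $i\in[n]$, and use the scores $f_i(x)=\min\{x-T_i,0\}$.

All targets can be met exactly. Give $H$ to agent $0$. Give $|z|$ fillers to each agent whose block lies in $H$, and give every other agent her block and $|z|-z$ fillers. In this allocation every item contributes its largest possible marginal.

Every optimal allocation $X$ therefore meets each target with equality, and again every item contributes its largest marginal. So $X_0\cap G$ is independent, and $X_i\cap G\subseteq O_i$ for $i\in[n]$. Reducing $v_i(X_i)=T_i$ modulo $g$ shows that $s$ divides $|X_i\cap O_i|$. Hence $X_0\cap G$ is a union of blocks. In Case 1, fillers are negative and $q>0$, so agent $0$ needs at least $sn/2$ items of $G$. In Case 2, she holds no filler because $p<g$, so she needs exactly $sn/2$. Thus $X_0\cap G$ is an independent member of $\cH$, and it equals $H$. Finally, $|\cH|=\binom{n}{n/2}$ and $m=O(n)$.
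\end{proof}

For $\{1,c\}$-submodular valuations, unweighted Nash welfare can be maximized in polynomial time for every integer $c$ \citep{cvzbivalued}. This fails with weights. Our proof hides a basis among the sets with a prescribed sum, an idea due to \citet{dks}.

\begin{theorem}\label{thm:nashlower}
Let $\sigma\in\{-1,1\}$ and let $c\ge4$ be even. Maximizing weighted Nash welfare for $\{\sigma,c\}$-submodular valuations requires $2^{\Omega(c)}$ value queries. This holds for instances with $c+1$ agents, $O(c^5)$ items and integer weights of size $O(c^5)$, in which every agent can receive positive utility.
\end{theorem}
\begin{proof}
Put $n=c$ and $M=4n^3$. The agents are $0,1,\dots,n$. There is a set $G=\{o_1,\dots,o_n\}$ of items, which we identify with $[n]$. Choose $W$ so that the family $\cH$ of $(n/2)$-element subsets of $[n]$ with sum $W$ is as large as possible. Then $|\cH|\ge\binom{n}{n/2}/n^2$, and no two members differ by a single exchange.

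For $i\in[n]$, let $x_i=Mi^2$ and $w_i=x_i-\sigma i$. Let $w_0=cn/2$. Agent $i\in[n]$ has $x_i/c-1$ private items if $\sigma=1$, and $x_i/c$ private items if $\sigma=-1$. She is additive, and values $o_i$ and her private items at $c$ and everything else at $\sigma$. For a hidden $H\in\cH$, let
\[
v_0(S)=\sigma|S|+(c-\sigma)\,r_H(S\cap G).
\]
For $I\subseteq[n]$, put $T(I)=[n]\setminus I$ if $\sigma=1$, and $T(I)=I$ if $\sigma=-1$. Add $\sum_{i\in[n]\setminus T(H)}(c-i)$ fillers, worth $\sigma$ to everyone. This number is the same for all $H\in\cH$.

Define an allocation $X^H$ as follows. Agent $0$ receives $H$, every other $o_i$ goes to agent $i$, and private items go to their owners. Each $i\in[n]\setminus T(H)$ also receives $c-i$ fillers. The agents in $T(H)$ get utility $x_i$, and all others, including agent $0$, get $w_i$. Every item contributes its largest marginal, so $X^H$ is \MAXUSW. Its total utility is
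\[
U=\sum_{i=0}^nw_i+\sigma\sum_{i\in T(H)}i.
\]

For $y>0$, define $\ell_i(y)=y-w_i-w_i\ln(y/w_i)=\int_{w_i}^y(\xi-w_i)/\xi\,d\xi$. Among allocations with positive utilities, maximizing weighted Nash welfare is equivalent to minimizing
\[
E(u)=\Bigl(U-\sum_{i=0}^nu_i\Bigr)+\sum_{i=0}^n\ell_i(u_i),
\]
in which all terms are nonnegative. The integral gives
\[
\frac{(y-w_i)^2}{2\max\{y,w_i\}}\le\ell_i(y)\le\frac{(y-w_i)^2}{2\min\{y,w_i\}}.
\]
We use two consequences. First, $\frac1{2(M+1)}\le\ell_i(x_i)\le\frac1{2(M-1)}$ for all $i\in[n]$. Second, $\ell_i(w_i\pm1)\ge\gamma:=1/(4Mn^2)$ for all agents. By convexity, every further unit step away from $w_i$ also raises $\ell_i$ by at least $\gamma$.

Let $X$ be optimal, with utility vector $u$. Comparing it with $X^H$ gives
\begin{equation}\label{eq:gap}
E(u)\le\frac{n}{4(M-1)}<\frac{n}{4(M+1)}+\gamma,
\end{equation}
where the second inequality is equivalent to $2n^3M<M^2-1$. In particular $E(u)<1$, so $\sum_iu_i=U$ and every item contributes its largest marginal. The set $I=X_0\cap G$ is therefore independent, every other $o_i$ is held by agent $i$, and private items are held by their owners.

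We claim that $|T(I)|\ge n/2$. For $\sigma=1$, this follows from $|I|\le n/2$. For $\sigma=-1$, having $|I|<n/2$ would give $u_0\le w_0-c$ and hence $\ell_0(u_0)\ge c^2/(2w_0)=1$, which is impossible.

Each $i\in T(I)$ has $\sigma(u_i-x_i)\ge0$. So $x_i$ lies between $w_i$ and $u_i$, and this agent contributes at least $\frac1{2(M+1)}\ge\gamma$ to $E(u)$. By \eqref{eq:gap}, we must then have $|T(I)|=n/2$, with $u_i=x_i$ for $i\in T(I)$ and $u_i=w_i$ for all other agents. Now $\sum_iu_i=U$ shows that $T(I)$ and $T(H)$ have the same sum. Hence $I\in\cH$, and independence gives $I=H$.
\end{proof}

Finally, we show that the original conditions on $\Psi$ stop being sufficient at $c=2$.

\begin{prop}\label{prop:c2}
Suppose that $\Psi$ satisfies \textup{(C1)} and \textup{(C2)} and is given by its gain functions and a comparison oracle. Finding a $\Psi$-maximal allocation can require $2^{\Omega(n)}$ comparisons, even if all agents are additive and value every item at $2$.
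\end{prop}
\begin{proof}
Let $n$ be even and $m=n/2$. Define $F$ by $f_i(0)=0$ and
\[
\delta_i(x)=5n\ \ (x\le0),\qquad\delta_i(1)=3n+i,\qquad\delta_i(2)=3n-i,\qquad\delta_i(x)=1\ \ (x\ge3).
\]
Among complete allocations, $F$ is maximized by the $\binom n{n/2}$ utility vectors with $n/2$ entries equal to $2$ and the rest $0$. Hide one such vector $y$. Let $\Psi$ rank vectors by $F$, with a bonus of $1/2$ for $y$.

Since $F$ is integer-valued, the bonus preserves its strict comparisons, so (C1) holds. For $i\ne j$, we have $F(y+e_i-e_j)-F(y)=\delta_i(y_i+1)-\delta_j(y_j)\ne0$. The bonus therefore breaks no tie relevant to (C2), which holds with $\phi_i=-\delta_i$ regardless of $y$. The unique optimal utility vector is $y$, and each comparison tests at most two candidates for it.
\end{proof}

\end{document}
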